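# Decidability of Ontology-Mediated Queries: A Trichotomy for Schematic Rule Classes That Are Hereditary or Extend Guarded Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classes of tuple-generating dependencies (tgds) make evaluation and containment of ontology-mediated queries (OMQs) decidable. We ask for all of them. We consider classes of constant-free tgds that are *schematic*: defined rule by rule, indifferent to predicate names, and closed under replacing a variable by a tuple. We further require that the class be closed under simple deletions or contain guarded Datalog. Every such class falls into one of three explicitly described cases: both problems are decidable, only evaluation is decidable, or neither is.

In particular, the maximal decidable schematic extensions of guarded tgds are the same for both problems, and they form an infinite family $\mathbb B_3,\mathbb B_4,\dots,\mathbb B_\infty$. The last member is the clique version of frontier-guardedness. The others appear to be new. They allow a rule head to connect unrelated tuples by a path of nulls, provided that rule bodies cannot locate a cycle of that length. For each member, evaluation is 2ExpTime-complete and polynomial in the data.

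## 1 Introduction

**Motivation and goals.** An ontology-mediated query consists of a data schema, an ontology and a query. If the ontology is an arbitrary set of tgds, then neither evaluation nor containment of OMQs is decidable. The usual remedy is to restrict the shape of the rules.

Barceló, Berger and Pieris [5] ask which classes of tgds make containment decidable, and how containment relates to evaluation. They identify two obstacles: evaluation may already be undecidable, or the class may inherit the undecidability of Datalog containment [18]. They then analyze linear, guarded, non-recursive and sticky tgds, which avoid both. Two questions remain. Are these the only obstacles? Have all the decidable classes been found? Answering them requires a theorem that ranges over classes of tgds.

**The context.** The known positive results give sufficient conditions. These include guardedness [8], frontier-guardedness [1], its clique version [4], stickiness [9], finite cliquewidth [12], and conditions on the components of rule bodies [17]. Containment is also decidable for guarded negation Datalog [3] and related fragments [6].

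Such conditions combine badly. Baget et al. [1] show that many unions of decidable classes are undecidable. Particular safe combinations of guardedness with stickiness [14] and with cross products [7] have been found. We know of no earlier result that lists all decidable classes of tgds within a general family.

**Our contributions.** We classify the schematic classes of constant-free tgds that are *hereditary* (closed under simple deletions) or contain guarded Datalog. Linear, guarded, frontier-guarded, full and joinless tgds all form classes of this kind.

*A trichotomy.* For such a class, containment is decidable exactly when the class lies within the connected domain restricted rules of [17] or within one row of Table 1. For evaluation there is one further decidable case, which is essentially Datalog. Every remaining class simulates Turing machines. Thus, in this setting, the two obstacles of [5] are the only ones.

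| Class | Body components that meet the frontier | Their distance in the head | Origin |
|---|---|---|---|
| $\mathbb B_1$ | one atom, no repeated variable | arbitrary | joinless rules [13] |
| $\mathbb B_2$ | one atom | at least 2 | connected linear rules [17] |
| $\mathbb B_d$, $3\le d<\infty$ | cannot be wrapped around a $d$-cycle | at least $d$ | this paper |
| $\mathbb B_\infty$ | arbitrary | infinite | frontier and clique guards [1, 4] |

*Table 1: The classes $\mathbb B_d$. The conditions apply to each piece of a head. Frontier variables of one component must pairwise share a body atom.*

*New decidable classes.* Each $\mathbb B_d$ with $d\ge3$ contains the guarded tgds and is a maximal decidable schematic class. Already $\mathbb B_3$ guarantees neither universal models of bounded treewidth nor rewritability into unions of conjunctive queries (UCQs). We nevertheless rewrite the OMQs of every $\mathbb B_d$ into a fragment of Datalog with decidable containment.

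**Discussion on scope.** Non-recursiveness and stickiness constrain whole sets of rules, so they are not schematic. Neither are bounds on the arity or on the size of the frontier. Our classification does not cover such conditions. Our undecidability results concern classes, not every ontology in them. For containment we settle decidability but not complexity.

**Organization.** Section 2 fixes notation and Section 3 states the classification. Sections 4 and 5 establish the decidable cases, and Section 6 the undecidable ones. Section 7 concludes. The appendix contains the deferred proofs.

## 2 Preliminaries

**Atoms and instances.** An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. Nullary predicates are allowed. We identify a Boolean conjunctive query (CQ) $\varphi$ with its set of atoms, and call a homomorphism from $\varphi$ to an instance a *match*.

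Two variables are *adjacent* in $\varphi$ if they share an atom. Paths, distances and connectedness refer to this graph. The *components* of $\varphi$ are its maximal connected subsets, each nullary atom being a component by itself. We write $\varphi[U]$ for the set of atoms of $\varphi$ whose variables all lie in $U$.

**Tgds.** A tgd is a rule $\varphi\to\exists\bar z\,\psi$ whose body $\varphi$ may be empty. Rules and queries contain no constants and no equalities. The *frontier* consists of the variables shared by body and head. A *Datalog rule* has one head atom and no existential variables. A set of atoms is *guarded* if one of its atoms contains all its variables. The class $\mathbb G$ consists of the tgds with a guarded or empty body.

The *pieces* of a head are its minimal nonempty subsets that share no existential variable with the rest [1]. A piece, together with the whole body, forms a *piece rule*. A tgd is equivalent to the set of its piece rules.

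**Ontology-mediated queries.** A *class* $\mathbb C$ is a set of tgds closed under renaming variables. An OMQ over $\mathbb C$ is a triple $Q=(\mathbf S,\Sigma,q)$, where $\mathbf S$ is a schema, $\Sigma\subseteq\mathbb C$ is finite, and $q$ is a Boolean UCQ. For an $\mathbf S$-database $D$, we write $D\models Q$ if $q$ holds in every model of $\Sigma$ that contains $D$, or equivalently in the chase of $D$ with $\Sigma$. This property of $D$ is preserved under homomorphisms.

The problem $\mathsf{Eval}(\mathbb C)$ asks whether $D\models Q$. The problem $\mathsf{Cont}(\mathbb C)$ asks whether $Q_1\subseteq Q_2$, that is, whether every $\mathbf S$-database satisfying $Q_1$ satisfies $Q_2$. For both problems, answer variables reduce to the Boolean case by marking each with a fresh unary data predicate.

A *Datalog query* is an OMQ whose tgds are Datalog rules and whose query is a nullary atom $\mathit{Goal}$. It is *clique-guarded* if the head variables of each rule are pairwise adjacent in its body. The following is an instance of the method of [10, 11].

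**Proposition 1.** *It is decidable whether a Datalog query is contained in a clique-guarded Datalog query.*

## 3 The Classification: The Basics

### 3.1 Schematic Classes

Rule formats are normally written with arbitrary predicates and with tuples of variables, as in $R(\bar x,\bar y),S(\bar y)\to\exists\bar z\,T(\bar x,\bar z)$. The next definition formalizes this practice.

**Definition 1.** A class is *schematic* if it is closed under the following operations on a tgd.

- (S1) Replace an atom by any atom with the same set of variables. In a body atom, no variable may occur more often than before.
- (S2) *Widen* a variable: replace it everywhere by a nonempty tuple of distinct fresh variables.

A class is *hereditary* if it is closed under the following operations.

- (H1) Delete all occurrences of a variable.
- (H2) Given a body atom whose variables all occur in one other body atom, delete it or delete some of its variables from it.

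In (S2), (H1) and (H2), each modified atom receives a fresh predicate. ∎

### 3.2 The Decidable Classes

In a piece rule, a body component is *active* if it contains a frontier variable. The piece rule has a *shortcut* if two distinct frontier variables lie in one body component and are not adjacent there. Its *span* is the least distance in the head between frontier variables of different body components. The span is $\infty$ if at most one component is active.

**Definition 2.** Let $3\le d<\infty$. A map $f:\mathrm{var}(\varphi)\to\mathbb Z_d$ is *valid* if it sends the variables of each atom into a set of the form $\{i,i+1\}$. A step between adjacent variables then changes $f$ by $-1$, $0$ or $1$. The *displacement* of a walk is the integer sum of these changes. A valid map is a *$d$-wrapping* if some closed walk has nonzero displacement. ∎

A $d$-wrapping takes all $d$ values, so a guarded set of atoms has none. We call a connected set of atoms

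- *1-free* if it is a single atom without repeated variables;
- *2-free* if it is a single atom;
- *$d$-free*, for $3\le d<\infty$, if it has no $d$-wrapping;
- *$\infty$-free* in all cases.

**Definition 3.** For $1\le d\le\infty$, a tgd belongs to $\mathbb B_d$ if each of its piece rules has no shortcut, has span at least $d$, and has only $d$-free active components.

A tgd belongs to $\mathbb D$ if each head atom contains all or none of the variables of each body component.

A tgd belongs to $\mathbb F^+$ if no head atom contains both a frontier variable and an existential variable. ∎

**Example 1.** The following rules belong to $\mathbb B_3$:
$$\begin{aligned}
\mathit{Site}(x)&\to\exists y\ \mathit{Next}(x,y),\mathit{Site}(y),\\
\mathit{Next}(x,y),\mathit{Live}(y)&\to\mathit{Live}(x),\\
\mathit{Site}(x),\mathit{Site}(y)&\to\exists z\,\exists z'\ \mathit{Out}(x,z),\mathit{Link}(z,z'),\mathit{In}(z',y).
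\end{aligned}$$
The second rule expresses reachability, which has no UCQ rewriting. Now chase $\{\mathit{Site}(a)\}$, applying each match once. The result contains a subdivided infinite clique. Its only endomorphism fixing $a$ is the identity, so it embeds into every universal model. Hence no universal model has finite treewidth.

We may add any guarded tgds, including ones that move information along links or turn their nulls into sites. We may not add the frontier-guarded rule
$$\mathit{Out}(x,z),\mathit{Link}(z,z'),\mathit{In}(z',x)\to\mathit{Loop}(z),$$
whose body has a 3-wrapping. ∎

### 3.3 The Main Result

**Theorem 2.** *Let $\mathbb C$ be a schematic class that is hereditary or contains all guarded Datalog rules.*

1. *If $\mathbb C\subseteq\mathbb D$, or $\mathbb C\subseteq\mathbb B_d$ for some $1\le d\le\infty$, then OMQs over $\mathbb C$ can be effectively rewritten into clique-guarded Datalog. Both $\mathsf{Eval}(\mathbb C)$ and $\mathsf{Cont}(\mathbb C)$ are decidable.*
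2. *Otherwise, if $\mathbb C\subseteq\mathbb F^+$, then $\mathsf{Eval}(\mathbb C)$ is decidable and $\mathsf{Cont}(\mathbb C)$ is undecidable.*
3. *Otherwise both problems are undecidable, and evaluation is undecidable for one fixed OMQ over $\mathbb C$.*

By Proposition 1, containment remains decidable when the two OMQs come from different classes of case 1.

**Corollary 3.** *For a schematic class $\mathbb C\supseteq\mathbb G$, the following are equivalent:*

1. *$\mathsf{Eval}(\mathbb C)$ is decidable.*
2. *$\mathsf{Cont}(\mathbb C)$ is decidable.*
3. *$\mathbb C\subseteq\mathbb B_d$ for some $3\le d\le\infty$.*

*The classes $\mathbb B_3,\mathbb B_4,\dots,\mathbb B_\infty$ are pairwise incomparable, and they are exactly the maximal such classes.*

A rule with one head atom has span $1$ or $\infty$. The classes between $\mathbb B_2$ and $\mathbb B_\infty$ therefore add nothing to $\mathbb B_\infty$ under the customary restriction to single-atom heads.

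### 3.4 Plan of Attack

- For $\mathbb D$, $\mathbb B_1$ and $\mathbb B_2$, backward rewriting produces only finitely many queries (Section 4).
- For $\mathbb B_d$ with $d\ge3$, we show that a $d$-free body cannot notice how the different ends of a head are related elsewhere in the instance. This lets us precompute the effect of each rule application (Section 5).
- Every remaining class can replace a path of length two by a path of some fixed length, which suffices to encode grammars (Section 6).

## 4 UCQ Rewritable Classes

The result of this section is essentially known [9, 17]. We give one argument for all three classes.

**Proposition 4.** *Every OMQ over $\mathbb D$, $\mathbb B_1$ or $\mathbb B_2$ can be effectively rewritten into a Datalog query in which all heads are nullary.*

*Proof.* We may assume that $\Sigma$ consists of piece rules. We recall piece rewriting [1, 16]. Take a CQ $\varphi$ and a rule $\tau$ with body $B$, with disjoint variables. Pair each atom of a nonempty set $\varphi_1\subseteq\varphi$ with a head atom of $\tau$, and call these head atoms *used*. Let $\theta$ be a most general unifier of the pairs. Suppose that existential variables are unified only with variables of $\varphi$ that do not occur in $\varphi\setminus\varphi_1$. Then $\theta((\varphi\setminus\varphi_1)\cup B)$ is a *rewriting* of $\varphi$. Two facts are standard.

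- (a) Together with $\tau$, a rewriting entails $\varphi$.
- (b) If $\varphi$ is false in $I$ and true after one chase step, then some rewriting of $\varphi$ is true in $I$.

Call a component of $B$ *touched* if it shares a variable with a used atom. The untouched components occur in the rewriting as independent Boolean CQs. Call the rest of the rewriting its *main part*.

For $\mathbb D$, every variable of a touched component occurs in a used atom. So the main part has no more variables than $\varphi$.

For $\mathbb B_2$, each used atom touches at most one component, and that component is a single atom. So the main part has no more atoms than $\varphi$.

For $\mathbb B_1$, the main part has no more repeated variables than $\varphi$. Indeed, take an equivalence class of $\theta$ that contains no repeated variable of $\varphi$. Each of its $\varphi$-variables is paired with at most one rule variable, so the class contains at most one rule variable. If it contains one, its $\varphi$-variables occur only in $\varphi_1$. If it contains none, it is a singleton. Either way the class occurs at most once in the main part. For this class of tgds, we also keep only one of any atoms that differ just in the names of variables occurring once. This preserves equivalence.

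Start with the disjuncts of $q$ and all body components, and close under taking main parts. In each case we obtain a finite set of CQs, up to renaming. For each member $\varphi$, introduce a nullary predicate $[\varphi]$ and the rule $\varphi\to[\varphi]$. For each rewriting of $\varphi$, with main part $\psi$ and untouched components $K_1,\dots,K_m$, add $[\psi],[K_1],\dots,[K_m]\to[\varphi]$. Finally, add $[\varphi]\to\mathit{Goal}$ for each disjunct $\varphi$ of $q$.

Soundness follows from (a). Completeness follows from (b) by induction on the number of chase steps. ∎

## 5 Beyond Guardedness

This section proves the following.

**Theorem 5.** *Let $3\le d\le\infty$. Every OMQ over $\mathbb B_d$ can be effectively rewritten into clique-guarded Datalog. The problem $\mathsf{Eval}(\mathbb B_d)$ is 2ExpTime-complete, and it is in PTime for each fixed OMQ.*

**A first glimpse.** As in Datalog rewritings of frontier-guarded rules [2, 15], we split rule bodies and precompute what a chase step implies about existing elements. The new difficulty is that a step attaches a head to several tuples at once. These tuples may overlap or be connected elsewhere. We perform the precomputation as if they were unrelated, and prove that a body able to exploit the difference would have a $d$-wrapping. Queries may have arbitrary cycles and are treated separately.

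### 5.1 Splitting Rules

Fix $Q=(\mathbf S,\Sigma,q)$, where $\Sigma\subseteq\mathbb B_d$ consists of piece rules. Let $k$ bound all arities and the number of variables in each rule and in each disjunct of $q$.

Let $\rho\in\Sigma$ have head $H$, active components $K_1,\dots,K_r$, and remaining body atoms $K_0$. Let $\bar x_i$ list the frontier variables in $K_i$. Using fresh predicates, replace $\rho$ by
$$K_0\to B_\rho,\qquad K_i\to F_{\rho,i}(\bar x_i)\quad(1\le i\le r),$$
and the *generating rule*
$$B_\rho,F_{\rho,1}(\bar x_1),\dots,F_{\rho,r}(\bar x_r)\to\exists\bar z\,H(\bar x_1,\dots,\bar x_r,\bar z).$$
Here $r$ may be zero and $\bar z$ may be empty. We also introduce *guard rules* $F_{\rho,i}(\bar x_i)\to G_n(\bar v)$, for all $1\le n\le k$ and all $n$-tuples $\bar v$ over $\bar x_i$.

A Datalog rule is *local* if its body is a nonempty, connected, $d$-free set of non-nullary atoms, and its head variables are pairwise adjacent in the body. Each rule $K_i\to F_{\rho,i}(\bar x_i)$ is local.

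Let $\varphi\to\beta$ be local. Suppose that $V_1,V_2\subsetneq\mathrm{var}(\varphi)$ satisfy $\varphi=\varphi[V_1]\cup\varphi[V_2]$ and $\mathrm{var}(\beta)\subseteq V_1$. Let $\bar s$ list $V_1\cap V_2$, and let $P$ be fresh. If the rules
$$\varphi[V_2],G_{|\bar s|}(\bar s)\to P(\bar s),\qquad \varphi[V_1],P(\bar s)\to\beta$$
are both local, we call them a *split* of $\varphi\to\beta$.

Let $\Lambda$ be obtained from the rules $K_i\to F_{\rho,i}(\bar x_i)$ by repeatedly adding all splits, with one predicate $P$ for each. It is finite, since both rules of a split have fewer variables than their parent. Let $\sigma$ be the set of all non-nullary predicates of $Q$ and of the rules introduced so far.

### 5.2 Tiles

A *patch* is a nonempty guarded set $A$ of $\sigma$-atoms with at most $k$ variables. For each tuple $\bar p$ over $\mathrm{var}(A)$ of length at most $k$, introduce a predicate $[A,\bar p]$ and the *patch rule*
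$$A\to[A,\bar p](\bar p).$$
Pairs $(A,\bar p)$ that differ by a renaming give the same predicate. We write $[A]$ when $\bar p$ is empty. These predicates do not belong to $\sigma$.

Let $\Gamma$ be a set of nullary atoms over the predicates now available. A *$\Gamma$-seed* is given by a rule $\rho$, variable-disjoint patches $A_1,\dots,A_r$, and atoms $F_{\rho,i}(\bar a_i)\in A_i$ that contain all variables of $A_i$. We require that $B_\rho,[A_1],\dots,[A_r]\in\Gamma$. The atoms of the seed are
$$A_1\cup\dots\cup A_r\cup H(\bar a_1,\dots,\bar a_r,\bar z).$$
We call the sets $\mathrm{var}(A_i)$ its *sides* and the variables $\bar z$ *new*.

A shortest path between different sides has only new inner vertices, so it comes from a path in $H$. Hence **different sides are at distance at least $d$**. Applying local rules to the seed creates no new adjacencies, so it preserves this property. In particular, each resulting atom meets at most one side, and each new variable is adjacent to at most one side.

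We now build a set $L_\Gamma$ of rules. Start with $\Lambda$, the guard rules and the patch rules, and repeat the following until nothing changes.

> Close a $\Gamma$-seed under the current rules. For each resulting atom $\alpha$ without new variables, add a *feedback rule*: $A_i\to\alpha$ if $\alpha$ meets side $i$, and $\top\to\alpha$ if $\alpha$ is nullary.

There are finitely many possible rules up to renaming, so the process stops. Every rule of $L_\Gamma$ with a nonempty body is local and has its body over $\sigma$. A *$\Gamma$-tile* is the closure of a $\Gamma$-seed under $L_\Gamma$.

### 5.3 The Datalog Program

The bodies $K_0$ and the disjuncts of $q$ are handled by a second set $O_\Gamma$. It contains the rules $K_0\to B_\rho$ and the rules $\varphi\to\mathit{Goal}$ for the disjuncts $\varphi$ of $q$. It is the least such set closed under the following *elimination step*.

Take a rule $\varphi\to\beta$ of $O_\Gamma$, a $\Gamma$-tile $\mathcal T$, and a nonempty set $W\subseteq\mathrm{var}(\varphi)$. Take a map $g$ from $W$ to the new variables of $\mathcal T$, and partial maps $p_i$ from $\mathrm{var}(\varphi)\setminus W$ to side $i$. Suppose that each atom of $\varphi$ that meets $W$ is mapped into $\mathcal T$ by $g$ or by some $g\cup p_i$. Let $\bar s_i$ list the domain of $p_i$. Add the rule
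$$\varphi[\mathrm{var}(\varphi)\setminus W]\ \wedge\ \bigwedge_{i=1}^r[A_i,p_i(\bar s_i)](\bar s_i)\ \to\ \beta .$$
Each step removes a variable, so $O_\Gamma$ is finite.

The program $\Pi$ contains, for every $\Gamma$, all rules of $L_\Gamma\cup O_\Gamma$ with $\Gamma$ added to their bodies. It is clique-guarded.

**Lemma 6.** *If $\Pi$ derives $\mathit{Goal}$ from $D$, then $D\models Q$.*

Call an instance *$\Gamma$-stable* if it satisfies $L_\Gamma\cup O_\Gamma$ and its nullary atoms are exactly $\Gamma$. The next lemma is the central step.

**Lemma 7.** *Let $N$ be $\Gamma$-stable, and suppose that the body of a generating rule matches in $N$ at $\bar c_1,\dots,\bar c_r$. Then some $\Gamma$-stable $N'\supseteq N$, with finitely many additional atoms, contains $H(\bar c_1,\dots,\bar c_r,\bar e)$ for some $\bar e$.*

*Proof of Theorem 5.* The closure of $D$ under $\Pi$ is $\Gamma$-stable, where $\Gamma$ is its set of nullary atoms. Starting from any finite $\Gamma$-stable instance that contains $D$, apply Lemma 7 fairly to all matches of generating rules. The union of the resulting chain is $\Gamma$-stable and satisfies the generating rules, so it is a model of $\Sigma$. If $\mathit{Goal}\notin\Gamma$, then $q$ is false in this model. Together with Lemma 6, this shows that $\Pi$ is a rewriting of $Q$, and it gives the PTime bound.

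For combined complexity we avoid constructing all of $\Pi$. A rule has at most $3^k$ splits, and splitting has depth at most $k$. Thus $\Lambda$ and $\sigma$ have exponential size, and there are doubly exponentially many patches, seeds and possible feedback rules. Elimination also has depth at most $k$. Hence, for a given $\Gamma$, we can compute $L_\Gamma\cup O_\Gamma$ in doubly exponential time. Each of its rules has at most $k$ variables.

Start with $D$. Repeatedly let $\Gamma$ be the current set of nullary atoms, and close the current instance under $L_\Gamma\cup O_\Gamma$. After at most doubly exponentially many rounds, $\Gamma$ stops growing. The result is $\Gamma$-stable and is contained in the closure of $D$ under $\Pi$. So it contains $\mathit{Goal}$ iff $D\models Q$. The matching lower bound holds already for guarded tgds [8]. ∎

Propositions 1 and 4 and Theorem 5 establish case 1 of Theorem 2.

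## 6 Undecidable Classes

Throughout this section, $\mathbb C$ satisfies the hypothesis of Theorem 2 and is contained neither in $\mathbb D$ nor in any $\mathbb B_d$.

### 6.1 Simulating Path Rules

We say that $\mathbb C$ *simulates* a tgd $\tau$ if some finite $\Delta\subseteq\mathbb C$ has two properties.

- *Entailment:* $\Delta$ entails $\tau$.
- *Extension:* every model of $\tau$ over the predicates of $\tau$ becomes a model of $\Delta$ after adding atoms over other, auxiliary, predicates. New elements are allowed.

By (S1), the auxiliary predicates can be chosen fresh. Replacing $\tau$ by $\Delta$ then preserves the answers of an OMQ, and simulated rules may be used in further simulations.

A *projection* is a rule $E(\bar x)\to E'(\bar y)$, where $\bar x$ has no repetitions and $\bar y$ is any tuple over $\bar x$. A *semijoin* is a rule $E(\bar x),M(\bar y)\to E'(\bar x)$, where neither tuple has repetitions and $\bar y$ is a nonempty tuple over $\bar x$.

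**Lemma 8.** *The class $\mathbb C$ simulates all projections. If a piece rule of a tgd in $\mathbb C$ has an active component with at least two atoms, then $\mathbb C$ simulates all semijoins.*

An *$(m,n)$-rule*, for $m,n\ge1$, is a tgd of the form
$$R_1(x,u_1),\dots,R_m(u_{m-1},y)\to\exists\bar z\ T_1(x,z_1),\dots,T_n(z_{n-1},y).$$
It corresponds to the production $R_1\cdots R_m\Rightarrow T_1\cdots T_n$ on words.

**Proposition 9.** *For some $n\ge1$, the class $\mathbb C$ simulates all $(2,n)$-rules. If $\mathbb C\subseteq\mathbb F^+$, we can take $n=1$. If $\mathbb C\not\subseteq\mathbb F^+$, then $\mathbb C$ also simulates all $(1,m)$-rules, for every $m\ge1$.*

A shortcut yields the $(2,n)$-rules directly. Without shortcuts, let $d$ be the least span in $\mathbb C$. We join every atom $R(a,b)$ to every atom $S(b',c)$ by a path of length $d$. A body that is not $d$-free then recognizes the paths for which $b=b'$, because these paths close up into cycles.

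### 6.2 Encoding Grammars

The remaining reductions follow Shmueli [18] and the familiar encoding of word rewriting by tgds; see [1].

*Proof of Theorem 2, case 2.* In $\mathbb F^+$, a piece rule with existential variables has an empty frontier. It needs to be applied at most once, so the chase terminates and evaluation is decidable.

The class simulates all $(2,1)$-rules and all projections. Given a context-free grammar in Chomsky normal form, without the empty word, view its symbols as binary predicates. Translate $A\Rightarrow BC$ into $B(x,u),C(u,y)\to A(x,y)$, and $A\Rightarrow a$ into $a(x,y)\to A(x,y)$. The data schema consists of the terminals and two unary predicates $\mathit{Begin}$ and $\mathit{End}$. The query is $\exists x\exists y\,(\mathit{Begin}(x)\wedge A_0(x,y)\wedge\mathit{End}(y))$, where $A_0$ is the start symbol.

This OMQ holds iff some directed walk from $\mathit{Begin}$ to $\mathit{End}$ spells a word of the grammar. Containment of such OMQs is therefore inclusion of context-free languages, which is undecidable. ∎

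*Proof of Theorem 2, case 3.* Fix a Turing machine with a one-way infinite tape and an undecidable halting problem. Write a configuration as a word that ends in a marker $\#$, with the scanned cell written as a letter $(s,a)$. Moves are productions $(s,a)\,b\Rightarrow a'\,(s',b)$ and $b\,(s,a)\Rightarrow(s',b)\,a'$. Add the production $\#\Rightarrow\sqcup\,\#$, which supplies blanks, and productions $(s,a)\Rightarrow\mathit{Halt}$ for halting states $s$. The machine halts from a configuration $w$ iff $w$ derives a word containing $\mathit{Halt}$.

Let $n$ be given by Proposition 9, and let $\circ$ be a new letter. Replace each production $ab\Rightarrow v$ by $ab\Rightarrow\circ^nv$, and add $a\circ\Rightarrow\circ^na$ for every old letter $a$. Erasing $\circ$ turns a new derivation into an old one. Conversely, old derivations can be imitated, because $a\circ^jb$ derives $\circ^{jn}ab$. So derivability of $\mathit{Halt}$ is unchanged.

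Every production with two letters on the left now has at least $n$ letters on the right. Its tgd is simulated by a $(2,n)$-rule whose last predicate is auxiliary, followed by a $(1,m)$-rule. Thus $\mathbb C$ simulates the set $\Sigma$ of tgds of all productions. Let $Q$ have ontology $\Sigma$, the letters as data schema $\mathbf S$, and query $\exists x\exists y\,\mathit{Halt}(x,y)$. Let $D_w$ be a directed path from $c$ to $c'$ that spells $w$.

If $w$ derives $v$, then every model of $\Sigma$ containing $D_w$ has a walk that spells $v$. Conversely, the chase preserves two properties: each atom lies on a directed walk from $c$ to $c'$, and each such walk spells a word derivable from $w$. Indeed, a chase step adds a path with fresh inner nodes parallel to an existing walk. This preserves the first property. For the second, replace each traversal of the new path by the old walk, and then apply the production at these places.

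Hence $D_w\models Q$ iff the machine halts from $w$. Finally, as in [5], we have $D_w\models Q$ iff $(\mathbf S,\emptyset,q_w)\subseteq Q$, where $q_w$ is $D_w$ read as a Boolean CQ. ∎

## 7 Conclusions

We have located the decidability boundary for evaluation and containment among schematic classes that are hereditary or contain guarded Datalog. For extensions of guarded tgds, the boundary is the same for both problems. Shortcuts must be absent, and the cycles around which active components can be wrapped must be shorter than the paths by which heads connect components, which must have length at least three.

The complexity of $\mathsf{Cont}(\mathbb B_d)$ for finite $d\ge3$ remains open. It is 2ExpTime-hard, since this holds for guarded tgds [5]. It would also be interesting to drop closure under widening, and so to classify classes of bounded arity.

# Appendix

## Proofs of Sections 2 and 3

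### Proof of Proposition 1

Let $\Pi_1$ be the left query and $\Pi_2$ the clique-guarded right query. Let $k$ bound the number of variables in a rule of $\Pi_1$. Consider finite trees whose nodes carry instances of rules of $\Pi_1$ over $k$ fixed names. The root has head $\mathit{Goal}$. Each body atom either is the head of a child or is an $\mathbf S$-atom marked as input. Occurrences of a name in a parent and a child denote the same element if the name occurs in the head of the child. The input atoms of such a tree $t$ form a database $D_t$.

Each $D_t$ satisfies $\Pi_1$. Conversely, every database satisfying $\Pi_1$ receives a homomorphism from some $D_t$, obtained from a derivation of $\mathit{Goal}$. So containment fails iff some $D_t$ does not satisfy $\Pi_2$.

By induction on derivations, the arguments of each atom that $\Pi_2$ derives from $D_t$ are pairwise equal or adjacent in $D_t$. As $t$ is a tree decomposition of $D_t$, they occur together in one node. Thus $D_t$ fails $\Pi_2$ iff there is a set of atoms, each attached to a node, that contains $D_t$, is closed under $\Pi_2$ and omits $\mathit{Goal}$.

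This condition, the conditions on $t$, and equality of the denoted elements are all expressible in monadic second-order logic on $t$. Satisfiability of that logic on finite trees is decidable [19]. ∎

### Proof of Corollary 3

The guarded rule $R(x,y),A(y)\to\exists z\,S(x,z)$ lies in none of $\mathbb D$, $\mathbb F^+$, $\mathbb B_1$ and $\mathbb B_2$. So the equivalence follows from Theorem 2. Clearly $\mathbb G\subseteq\mathbb B_d$ for $d\ge3$. It remains to show that these classes are schematic and incomparable.

Operation (S1) preserves the variable sets of atoms, and hence all defining conditions. Widening preserves pieces, components, span and the absence of shortcuts. Suppose that a widened component has a $d$-wrapping. Within one atom, displacement depends only on the endpoints of a walk. Every atom that contains one copy of the widened variable contains all its copies. A closed walk can therefore be rerouted through the first copy without changing its displacement. This gives a $d$-wrapping of the original component.

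Let $3\le d<e\le\infty$. The rule with body $A(x),B(y)$ whose head is a path of length $d$ from $x$ to $y$ lies in $\mathbb B_d\setminus\mathbb B_e$. The rule whose body is a cycle of length $d$ through $x$ and whose head is $A(x)$ lies in $\mathbb B_e\setminus\mathbb B_d$. ∎

## Proofs of Section 5

### Proof of Lemma 6

Let $M\supseteq D$ be a model of $\Sigma$. Expand it to an instance $M^+$ as follows. Let $G_n$ hold on all $n$-tuples of elements, and let $\mathit{Goal}$ hold iff $q$ does. In order of creation, interpret $B_\rho$, $F_{\rho,i}$, each split predicate $P$ and each $[A,\bar p]$ by the body of the rule that introduced it.

The generating, guard and patch rules hold in $M^+$. So does $\Lambda$, by induction on splitting: a match of $\varphi[V_1],P(\bar s)$ extends to a match of $\varphi$.

Fix $\Gamma\subseteq M^+$. We show that $L_\Gamma$ holds in $M^+$, by induction on its construction. Suppose that the rules added so far hold. Then for every $\Gamma$-seed:

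(∗) *Any matches $h_i:A_i\to M^+$, for $1\le i\le r$, extend jointly to a match of the closure of the seed under these rules.*

Indeed, the $A_i$ are variable-disjoint and $B_\rho\in\Gamma$, so the generating rule supplies values for $\bar z$. The remaining atoms follow by rules that hold in $M^+$.

Each $A_j$ has a match because $[A_j]\in\Gamma$. Hence (∗) shows that the feedback rules of the seed hold. This completes the induction, and (∗) then holds for all $\Gamma$-tiles.

For $O_\Gamma$, the initial rules hold by definition. Let $m$ match the body of a rule obtained from $\varphi\to\beta$ by elimination. Its atoms $[A_i,p_i(\bar s_i)](\bar s_i)$ give matches $h_i$ of $A_i$ with $h_i\circ p_i=m$ on the domain of $p_i$. Extend them by (∗) to a match $t$ of $\mathcal T$. Mapping $W$ by $t\circ g$ and all other variables by $m$ gives a match of $\varphi$. So $\beta$ holds.

Thus $M^+$ satisfies $\Pi$. If $\Pi$ derives $\mathit{Goal}$ from $D$, then $q$ holds in $M$. ∎

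### Proof of Lemma 7

We first show that the splits we need exist.

**Lemma 10.** *Let $\varphi=\varphi[U]\cup\varphi[U']$ be connected and $d$-free, where $U,U'\subsetneq\mathrm{var}(\varphi)$. Let $Z=U\cap U'$. Suppose that some connected set $Y\subseteq U'\setminus Z$ contains a neighbour of every variable of $Z$. Then $\varphi[U]$, together with one atom whose variables are exactly $Z$, is connected and $d$-free.*

*Proof.* Every variable of $U$ has a path to $Z$ in $\varphi$. Up to its first vertex in $Z$, this path uses only atoms of $\varphi[U]$. This gives connectedness.

Suppose that $d$ is finite and that the new set of atoms has a $d$-wrapping $f$. Then $f(Z)\subseteq\{i,i+1\}$ for some $i$. Extend $f$ by the value $i$ on $U'\setminus Z$. The extension is valid for $\varphi$. In a closed walk of nonzero displacement, replace each step between two variables of $Z$ by a path through $Y$. Such a path has its values in $\{i,i+1\}$, so the displacement is unchanged. Hence $\varphi$ has a $d$-wrapping, a contradiction. ∎

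**The construction.** Let $A_i$ be a copy, on fresh variables, of the set of all $\sigma$-atoms of $N$ whose arguments lie in $\bar c_i$. The copies are disjoint even if the tuples $\bar c_i$ overlap. Each $A_i$ is a patch, guarded by the copy of $F_{\rho,i}(\bar c_i)$. Moreover, $[A_i]\in\Gamma$ by its patch rule. We thus have a $\Gamma$-seed. Let $\mathcal T$ be its tile.

Let $\pi$ map each side back to the elements it copies, and map the new variables to distinct fresh nulls. We identify the new variables with these nulls. Put $N'=N\cup\pi(\mathcal T)$. Since $N$ satisfies the feedback rules:

(†) *Every atom of $N'$ without fresh nulls belongs to $N$.*

In particular, the nullary atoms of $N'$ are $\Gamma$. Every atom of $N'$ with a fresh null is the image of an atom of $\mathcal T$, which we call a *lift*. A lift meets at most one side.

**$N'$ satisfies $O_\Gamma$.** Let $h$ match the body of $\varphi\to\beta$ in $N'$. Let $W$ be the set of variables sent to fresh nulls. If $W$ is empty, then $h$ is a match in $N$ by (†), and $\beta\in N$.

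Otherwise let $g=h|_W$, and let $p_i(v)$ be the copy of $h(v)$ in side $i$ whenever $h(v)$ occurs in $\bar c_i$. The lifts show that these maps define an elimination step. By (†) and the patch rules, $h$ matches the body of the resulting rule in $N$. Hence $\beta\in N$.

**$N'$ satisfies $L_\Gamma$.** Rules with an empty body hold already in $N$. For the local rules $\varphi\to\beta$, we use induction on the number of variables. Let $h$ match $\varphi$ in $N'$. By (†), we may assume that $h$ uses a fresh null.

Let $W$ be a maximal connected set of variables sent to fresh nulls. Let $\partial W$ be the set of variables outside $W$ that have a neighbour in $W$. Then $h$ sends $\partial W$ to elements of $N$. Suppose that $w\in W$ has a neighbour $v\in\partial W$. A lift of an atom containing both shows that $h(w)$ is adjacent in $\mathcal T$ to a copy of $h(v)$. This copy lies in the unique side adjacent to $h(w)$, which we denote by $s(w)$.

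*Claim. If $w,w'\in W$ have neighbours in the same connected component $X$ of $\mathrm{var}(\varphi)\setminus W$, then $s(w)=s(w')$.*

For $d=\infty$ there is at most one side. So let $d$ be finite, and suppose that $s(w)\ne s(w')$. Define $f$ to be $0$ outside $W$, and put
$$f(u)=\min\{\mathrm{dist}_{\mathcal T}(s(w),h(u)),\ d-1\}\qquad(u\in W).$$

This map is valid. On an atom inside $W$, its values differ by at most one. On an atom avoiding $W$, it is zero. Any other atom has a lift that meets exactly one side. If that side is $s(w)$, all its variables in $W$ have value $1$. If not, they all have value $d-1$, because different sides are at distance at least $d$.

Now walk from $X$ to $w$, through $W$ to $w'$, and back through $X$ to the starting point. The displacement is $1+(d-2)+1=d$. This contradicts the $d$-freeness of $\varphi$ and proves the claim.

As $\varphi$ is connected, each such component $X$ has a well-defined side $s(X)$. For $v\in X\cap\partial W$, the element $h(v)$ has a copy in $s(X)$. There are two cases.

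*Case 1: $\mathrm{var}(\varphi)=W\cup\partial W$.* Let $h'$ agree with $h$ on $W$ and send each $v\in X$ to the copy of $h(v)$ in $s(X)$. An atom that meets $W$ is mapped by $h'$ to a lift of its image under $h$. An atom that avoids $W$ lies within one $X$. Its image under $h$ is a $\sigma$-atom of $N$ by (†), so its image under $h'$ belongs to the patch on $s(X)$. Thus $h'$ matches $\varphi$ in $\mathcal T$. Since $\mathcal T$ is closed under $L_\Gamma$, we get $h(\beta)=\pi(h'(\beta))\in N'$.

*Case 2: some variable lies outside $W\cup\partial W$.* Then $\varphi$ is not guarded, so the rule belongs to $\Lambda$. Let $C$ be a connected component of $\mathrm{var}(\varphi)\setminus(W\cup\partial W)$. Let $Z\subseteq\partial W$ be the set of its neighbours outside $C$.

The sets $C\cup Z$ and $\mathrm{var}(\varphi)\setminus C$ are proper subsets of $\mathrm{var}(\varphi)$ with intersection $Z$. Every set of pairwise adjacent variables lies within one of them. This applies to each body atom and to the head. Name the two sets $V_1,V_2$ so that $V_1$ contains the head variables.

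Apply Lemma 10 twice, with $Y=W$ and with $Y=C$. It shows that both rules obtained from $V_1,V_2$ have connected $d$-free bodies. Their head variables are pairwise adjacent, because adjacencies within $Z$ are supplied by the added atom. So these rules form a split and belong to $\Lambda$.

The set $C\cup Z$ is connected and avoids $W$, so it lies within one $X$. Therefore $h(Z)$ lies within one tuple $\bar c_i$. The guard rules give $G_{|Z|}(h(\bar s))\in N$, where $\bar s$ lists $Z$. By induction, both rules of the split hold in $N'$. The first gives $P(h(\bar s))$, and the second gives $h(\beta)$. ∎

## Proofs of Section 6

### Proof of Lemma 8

Projections and semijoins are guarded Datalog rules, so we may assume that $\mathbb C$ is hereditary. Unwanted head atoms are harmless, because they can be given auxiliary predicates that occur nowhere else.

Take a rule of $\mathbb C\setminus\mathbb D$. Some head atom $\beta$ contains some but not all variables of a body component. By connectedness, a body atom $\alpha$ contains a variable $x$ of $\beta$ and a variable $y$ not in $\beta$. Delete all other variables, and then all other body atoms. By (S1) we obtain $R(x,y)\to S(x)$. Widening or deleting $x$ and $y$, followed by (S1), gives every projection.

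Now take an active component with at least two atoms, and an atom $\alpha$ in it that contains a frontier variable $x$. It shares a variable $y$ with another atom $\alpha'$. After widening $x$ if necessary, we may assume that $y\ne x$. Delete all other variables and body atoms, and delete $x$ from $\alpha'$. By (S1), the body becomes $R(x,y),M(y)$, and some head atom contains $x$.

Widen $x$ and $y$ to the lengths of $\bar x$ and $\bar y$. Add the projection $E(\bar x)\to R(\bar x,\bar y)$, and project the head positions of $x$ into $E'$. This simulates the semijoin. ∎

### Proof of Proposition 9

We need a normal form for wrappings.

**Lemma 11.** *Let $K$ be connected and have a $d$-wrapping, and let $x_0\in\mathrm{var}(K)$. Then $K$ has a $d$-wrapping $f$ such that:*

1. *the set $W=\{v:f(v)\ne0\}$ is connected and contains $x_0$;*
2. *some connected component $X$ of $\mathrm{var}(K)\setminus W$ has neighbours of both values $1$ and $d-1$.*

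*Proof.* Call an edge *level* if its ends have the same value. Choose a $d$-wrapping $g$ with as many level edges as possible, and shift it so that $g(x_0)\ne0$. Let $W$ be the maximal connected set of variables of nonzero value that contains $x_0$. Let $f$ equal $g$ on $W$ and $0$ elsewhere. Let $f'$ equal $0$ on $W$ and $g$ elsewhere.

On each atom, one of $f,f'$ equals $g$ and the other is zero. So both are valid, and their displacements add up to that of $g$. Every level edge of $g$ is level for $f'$. Since $g$ takes the value $0$ and $K$ is connected, some edge leaves $W$. That edge is level for $f'$ but not for $g$. Hence $f'$ is not a wrapping, and therefore $f$ is.

Suppose that (2) fails. Represent the values on $W$ by the integers $1,\dots,d-1$. Assign the integer $d$ to each component $X$ that has a neighbour of value $d-1$, and $0$ to the other components. The displacement of every step is then the difference of the assigned integers. So all closed walks have displacement zero, a contradiction. ∎

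**Feeding and reading.** To use a rule $\tau\in\mathbb C$, we give its atoms distinct auxiliary predicates. If needed, we widen all its body variables to a common length. Let $f$ send each original body variable to a tuple of that length. To *feed* a body atom $P(v_1,\dots,v_m)$ from an atom $\gamma$ along $f$ is to add the projection
$$\gamma\to P(f(v_1),\dots,f(v_m)).$$
To *read* variables of a head atom into a predicate is to add the projection onto their positions.

Entailment holds if each match of the body of the target rule produces a match of the body of $\tau$ with the intended frontier values. Extension holds if, conversely, the frontier values read from any match in the fed atoms come from a match of the target body. In that case we add the fed atoms to a model of the target rule. For each match we then add head atoms, giving the existential variables that are read the witnesses provided by the model.

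**The $(1,m)$-rules.** For $m=1$ these are projections. Let $m\ge2$ and $\mathbb C\not\subseteq\mathbb F^+$. Some head atom contains a frontier variable $x_0$ and an existential variable $z$. Widen the body variables to pairs and $z$ to length $m-1$. Feed all body atoms from $R_1(x,y)$, sending every variable to $(x,y)$. The possible values of $x_0$ are exactly the pairs in $R_1$. Read $T_1,\dots,T_m$ from this head atom.

For the $(2,n)$-rules, write the target body as $R(x,u),S(u,y)$.

**Case A: some piece rule has a shortcut.** Let $x_0,y_0$ be the two frontier variables. Send $x_0$ to $x$, send $y_0$ to $y$, and send all other body variables to $u$. No body atom contains both $x_0$ and $y_0$, so each can be fed from $R(x,u)$ or from $S(u,y)$. Every match of the target body then gives a match of the body of the rule.

Conversely, let $h$ be a match in the fed atoms, and let $x_0,v_1,\dots,v_m,y_0$ be a shortest path in the body. Then $R(h(x_0),h(v_1))$ holds, $h(v_1)=\dots=h(v_m)$, and $S(h(v_m),h(y_0))$ holds.

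The piece contains a simple path from $x_0$ to $y_0$ whose inner vertices are existential. Let $n$ be its length, and read its $j$-th edge into $T_j$. If $\mathbb C\subseteq\mathbb F^+$, the piece is a single atom without existential variables, and $n=1$.

**Case B: there are no shortcuts.** Since $\mathbb C\not\subseteq\mathbb B_\infty$, the least span $d$ of a piece rule is finite. If $\mathbb C\subseteq\mathbb F^+$, then $d=1$. We show that $n=d$ works.

Choose frontier variables $x_0,y_0$ from different components, and a head path of length $d$ between them. By minimality of $d$, its inner vertices are existential. Widen the body variables to pairs. Feed the component of $y_0$ from $S(u',y)$, sending all its variables to $(u',y)$. Feed the other components from $R(x,u)$, sending their variables to $(x,u)$. Reading the edges of the path simulates the *bridge rule*
$$R(x,u),S(u',y)\to\exists\bar z\ U_1(x,u,z_1),U_2(z_1,z_2),\dots,U_d(z_{d-1},u',y).$$
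For $d=1$, its head is $U_1(x,u,u',y)$.

Since $\mathbb C\not\subseteq\mathbb B_d$, some $\tau\in\mathbb C$ has an active component $K$ that is not $d$-free. From now on, $x_0$ denotes a frontier variable of $\tau$ in $K$.

*Subcase $d=1$.* Some variable $v$ occurs twice in $K$. Widen the body variables of $\tau$ to triples, and feed all body atoms from $U_1(x,u,u',y)$. Put $(x,u,y)$ at every occurrence of a variable, except for one occurrence of $v$, where we put $(x,u',y)$. Read the first and third coordinates of $x_0$ into $T_1$.

Atoms $R(a,b),S(b,c)$ give a match in which every variable has value $(a,b,c)$. This proves entailment. For extension, interpret $U_1$ as $R\times S$. In any match, all variables of $K$ have the same first coordinate $a$ and the same third coordinate $c$, by connectedness. Let $v$ have value $(a,b,c)$. Its exceptional occurrence gives $S(b,c)$, and another occurrence gives $R(a,b)$, as required.

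*Subcase $d\ge2$.* Here $K$ has at least two atoms, so semijoins are available. Add the projections
$$U_1(x,u,z)\to E_1(u,z),\qquad U_j(z,z')\to E_j(z,z')\ \ (1<j<d),\qquad U_d(z,u',y)\to E_d(z,u').$$
Next we add a *test*, which marks elements with a unary predicate $M$.

- For $d=2$, the test is $E_1(u,z),E_2(z,u)\to M(z)$.
- For $d\ge3$, take $f$, $W$ and $X$ from Lemma 11, and extend $f$ by $0$ to the other components of $\tau$. Feed each body atom along $v\mapsto t_{f(v)}$ from a suitable atom of the cycle $E_1(t_0,t_1),\dots,E_d(t_{d-1},t_0)$. This is possible because $f$ is valid. Read $x_0$ into $M$.

Using semijoins and projections, propagate $M$ in both directions along $E_j$ for $1<j<d$, and add the output rules
$$\begin{aligned}
U_1(x,u,z),M(z)&\to T_1(x,z),\\
U_j(z,z'),M(z)&\to T_j(z,z')\qquad(1<j<d),\\
U_d(z,u',y),M(z)&\to T_d(z,y).
\end{aligned}$$

For entailment, suppose that $R(a,b)$ and $S(b,c)$ hold. Their bridge gives an $E_1\cdots E_d$-cycle through $b$. The test marks one of its inner elements, the mark spreads to the others, and the output rules give a $T_1\cdots T_d$-path from $a$ to $c$.

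For extension, let $I$ be a model of the target rule. Add one bridge for each pair of atoms $R(a,b),S(b',c)$. If $b=b'$, use the inner elements of a $T_1\cdots T_d$-path from $a$ to $c$ in $I$. If $b\ne b'$, use fresh nulls, and call the bridge *open*. Add the $E_j$-atoms, the fed atoms, and head atoms for each match of $\tau$. Let $M$ hold exactly on the elements of $I$. The propagation and output rules are satisfied. It remains to show that the test marks no null of an open bridge.

For $d=2$ this is immediate from $b\ne b'$. For $d\ge3$, suppose that a match $h$ sends $x_0$ to a null of an open bridge. By the way the atoms were fed, adjacent variables $v,v'$ satisfy the following:

- if $f(v)=f(v')$, then $h(v)=h(v')$;
- if $f(v)\equiv j-1$ and $f(v')\equiv j \pmod d$, where $1\le j\le d$, then $E_j(h(v),h(v'))$ holds.

The set $W$ is connected, and no edge $E_j$ with $1<j<d$ leaves the nulls of an open bridge. So $h$ maps all of $W$ to nulls of this one bridge. Moreover, $h$ has a single value $e$ on $X$. The neighbour of $X$ with value $1$ forces $e=b$, and the neighbour with value $d-1$ forces $e=b'$. This contradicts $b\ne b'$. ∎
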